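# The Limits of Gradient Denoising for Label Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Label differential privacy protects the labels of a dataset whose features are public. One can train by randomizing each label, or by running DP-SGD and denoising its gradients with the features, as LabelDP-Pro does. The second approach promises a better dependence on the privacy parameter $\varepsilon$ and the number of classes $K$. We prove that no denoiser delivers this improvement in general, even with amplification by subsampling and unlimited training steps.

For ReLU networks with $W$ weights, every such method needs $\Omega(KW/\varepsilon^2)$ examples. A label randomizer matches this up to a logarithm, whereas the central model needs only $\tilde O(W/\varepsilon)$. For high-dimensional feature selection, denoising cannot improve even the leading constant of the best randomizer. Finally, for every finite binary class $\mathcal H$, one statistical-query parameter determines the sample complexity of denoised DP-SGD, up to a factor $\log|\mathcal H|$ and a constant in the accuracy.

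## 1 Introduction

In applications such as conversion prediction, only the labels of the training examples are sensitive. Label differential privacy (LabelDP; Chaudhuri & Hsu, 2011) formalizes this requirement. The simplest way to meet it is randomized response (RR), which needs no trusted party but multiplies the sample size by about $1/\varepsilon^2$.

Ghazi et al. (2024a) proposed using a trusted curator instead. Their method, LabelDP-Pro, runs DP-SGD (Abadi et al., 2016) and passes each noisy gradient through a *denoiser* built from the public features. For convex Lipschitz losses, their error bound is dimension-free and depends only logarithmically on $K$. On neural networks, they observe a threshold $\varepsilon^*$ below which the method beats RR.

This leaves open how much denoising can achieve. A better denoiser might remember the whole training history, use unlimited computation, or be designed jointly with the architecture and the loss. Could it attain the sample complexity of the central model? If not, when does it beat label randomization?

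Our contributions are the following (see Table 1).

- **A transfer principle** (Section 3). On high-dimensional feature selection, a central mechanism is no more informative than a label randomizer unless its likelihood functions have very many degrees of freedom. Those of DP-SGD have few, whatever the gradient dimension and the number of steps. This gives a lower bound with the exact leading constant.
- **Nearly tight bounds for neural networks** (Section 4). Denoised DP-SGD pays the full factor $K/\varepsilon^2$ of label randomization. It is worse than the central optimum by $\tilde\Omega(K/\varepsilon)$.
- **A criterion for every finite binary class** (Section 5). A parameter $\chi$ of the class places the threshold $\varepsilon^*$ at roughly $\chi^{-1/2}$.

**Table 1:** Sample complexities. $\mathrm{Cap}$ is defined in (1), and $\gamma$ is the excess cross-entropy. The last row assumes constant accuracy and suppresses factors of $\log|\mathcal H|$ and $\log(1/\delta)$.

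| Problem | Label randomizer | DP-SGD with any denoiser | Central model |
|---|---|---|---|
| One of $D$ binary features has correlation $\alpha$ with the label | $(1+o(1))\frac{\log D}{\mathrm{Cap}}$ | $\ge(1-o(1))\frac{\log D}{\mathrm{Cap}}$ | $O\big(\frac{\log D}{\alpha^2}+\frac{\log D}{\alpha\varepsilon}\big)$ |
| ReLU networks | $\tilde O\big(\frac{KW}{\gamma\varepsilon^2}\big)$ | $\Omega\big(\frac{KW}{\gamma\varepsilon^2}\big)$ | $\tilde O\big(\frac{W}{\gamma\varepsilon}\big)$ |
| Any finite binary class | $\frac1{\varepsilon^2}$ | $\min\big\{\frac1{\varepsilon^2},\frac{\sqrt\chi}{\varepsilon}\big\}$ | $\frac1\varepsilon$ |

## 2 Label Privacy and Denoised Gradient Descent

A dataset has public features $x_1,\dots,x_n$ and labels $y\in[K]^n$. Logarithms are natural. The letters $c,C$ denote positive absolute constants that may change between occurrences. We always assume $\delta\le1/2$.

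### 2.1 Label Differential Privacy

**Definition 1.** A mechanism is $(\varepsilon,\delta)$-*LabelDP* if its output laws $P,P'$ on any two datasets differing in one label satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$.

A *label randomizer* is a channel on $[K]$ that satisfies this inequality for every pair of inputs. It is applied independently to each label. For $K=2$, RR keeps the label with probability $e^\varepsilon/(1+e^\varepsilon)$ and flips it otherwise.

### 2.2 Gradient Protocols

An *analyst* knows the features and has unlimited computation. A *curator* holds the labels and draws batches $I_1,\dots,I_T\subseteq[n]$ independently of the data.

At step $t$, the analyst chooses vectors $g_{t,i,\kappa}$ of norm at most $1$, one for each example $i$ and class $\kappa$. They may have any common dimension and may depend on everything the analyst has seen. The curator returns
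$$u_t=\sum_{i\in I_t}g_{t,i,y_i}+\mathcal N(0,\sigma^2\mathbf I).$$
The *transcript* records these messages and the analyst's coins. The output is any function of the features and the transcript.

**Definition 2.** An $(\varepsilon,\delta)$ *gradient protocol* is an interaction of one of two types.

- *Public batches.* The batches have any distribution and are included in the transcript, $\sigma>0$, and the transcript is $(\varepsilon,\delta)$-LabelDP.
- *Secret batches.* Each example joins each batch independently with probability $q$, and $\sigma\ge1$. The parameters $(q,\sigma,T)$ make the transcript $(\varepsilon,\delta)$-LabelDP for every $n$ and every analyst.

LabelDP-Pro corresponds to taking the $g_{t,i,\kappa}$ to be the clipped per-example per-class gradients. Its SelfSpan and SelfConv denoisers use public batches. NoOp and AltConv, as accounted by Ghazi et al. (2024a), use secret batches. Definition 2 allows any valid privacy accountant. It also allows any model, loss and optimizer, even ones unrelated to the target class.

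**Lemma 3.** *With secret batches, $\rho:=Tq^2/\sigma^2\le8e^\varepsilon$. If $\varepsilon\le1$, then also $\rho\le C(\varepsilon+\delta)^2$.*

All proofs are in Appendices B–D.

## 3 A Transfer Principle

### 3.1 Feature Selection

Fix a distribution $\nu$ on a finite set $\mathcal A$ and a channel $p(\kappa\mid a)$. Assume that the induced label distribution $\bar p$ has full support.

Each example has $D$ independent features drawn from $\nu$. Write $A$ for the feature matrix and $A_j\in\mathcal A^n$ for its $j$th column. An index $\theta\in[D]$ is drawn uniformly, and then $y\sim p^n(\cdot\mid A_\theta)$. The task is to recover $\theta$.

Define
$$\mathrm{Cap}:=\sup_Q I(a;z),\qquad a\sim\nu,\quad \kappa\sim p(\cdot\mid a),\quad z\sim Q(\cdot\mid\kappa),\tag{1}$$
where $Q$ ranges over $(\varepsilon,\delta)$ label randomizers.

### 3.2 Simple Mechanisms

In the *null experiment*, the labels are drawn from $\bar p^n$ independently of $A$. For any mechanism with transcript $\Pi$, let $B_{A,\Pi}(y)$ be the density of the law of $\Pi$ given $(A,y)$ with respect to its null law given $A$. We call $B_{A,\Pi}(\cdot)$ the *likelihood function*.

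A function $B:[K]^n\to[0,\infty)$ acts on distributions $P$ over $[K]^n$ by $P\mapsto\mathbb E_PB$. The *dimension* of a family of such functions is the pseudo-dimension of these maps.

**Definition 4.** A mechanism is $(V,\eta)$-*simple* if there is a family $\mathcal B$ of dimension at most $V$, not depending on $A$, with the following property. With null probability at least $1-\eta$, the function $B_{A,\Pi}$ is everywhere within a factor $e^{\pm\eta}$ of some member of $\mathcal B$.

**Theorem 5 (Transfer).** *Let $\eta\in(0,1/8)$, $V\ge1$, $M\ge3$ and $D\ge C\eta^{-3}VM\log M$. If a mechanism is $(\varepsilon,\delta)$-LabelDP and $(V,\eta)$-simple, then every estimator $\hat\theta(A,\Pi)$ satisfies*
$$\Pr[\hat\theta=\theta]\le\frac{n\,\mathrm{Cap}}{\log M}+8\eta .$$

The proof compares the real experiment with one in which the labels come from a fresh column that the mechanism never sees. There the labels are independent, so even a central mechanism reveals at most $\mathrm{Cap}$ nats per label about that column. A simple mechanism cannot distinguish the two experiments, because the $D$ real columns are a representative sample for all of its likelihood functions at once.

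### 3.3 DP-SGD Is Simple

**Lemma 6.** *(a) Every $(\varepsilon,\delta)$ gradient protocol is $(V,\eta)$-simple with $V\le(nKe^\varepsilon/\eta)^C$, for every $\eta\in(0,1/8)$.*

*(b) The interaction of Section 2.2 with secret batches from any distribution and any $\sigma>0$ is $(V,0)$-simple with $V\le CTn^2K^2\log(2Tn)$.*

The gradient dimension does not appear because a Gaussian likelihood depends only on inner products. Part (a) also removes the dependence on $T$.

**Theorem 7.** *Fix $\nu,p,\varepsilon,\delta$ with $\mathrm{Cap}>0$, and let $D\to\infty$.*

1. *Every $(\varepsilon,\delta)$ gradient protocol recovers $\theta$ with probability at most $n\,\mathrm{Cap}/\log D+o(1)$.*
2. *For each fixed $\gamma>0$, some label randomizer allows recovery with probability $1-o(1)$ when $n\ge(1+\gamma)\log D/\mathrm{Cap}$.*

*Part 1 also holds for the interactions of Lemma 6(b), provided that $T=D^{o(1)}$ and the transcript is $(\varepsilon,\delta)$-LabelDP.*

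The last sentence covers shuffled batches, fixed-size batches and small noise multipliers.

As an example, take uniform $\pm1$ features and $p(y\mid a)=(1+\alpha ya)/2$. This is 1-sparse logistic regression. RR conveys about $\alpha^2\varepsilon^2/8$ nats per label for small $\varepsilon$, and $\mathrm{Cap}=\Theta(\alpha^2\varepsilon^2)$ when $\varepsilon\le1$ and $\delta\le\varepsilon^2/2$ (Lemma 10). The exponential mechanism needs only $O(\log D/\alpha^2+\log D/(\alpha\varepsilon))$ examples (Kasiviswanathan et al., 2008). It escapes Theorem 5 because its normalizing constant involves all $D$ columns.

This example is consistent with the known convex upper bounds. Those scale with the Euclidean Lipschitz constant, which here is $\sqrt D$.

## 4 Bounds for Neural Networks

We use a standard form of advertising model. A categorical input selects a row of an embedding table. That row and the numerical inputs pass through one fully connected ReLU layer and a linear layer. The $K$ outputs are clipped to $[-1,1]$ and passed through a softmax.

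For such an architecture with at most $W$ weights, let $\mathcal F$ be the set of networks whose weights are multiples of $2^{-\lceil\log_2W\rceil}$ in $[-W,W]$. A method *learns $\mathcal F$ to accuracy $\gamma$* if its expected excess cross-entropy is at most $\gamma$ whenever the examples are i.i.d. and the conditional label distribution belongs to $\mathcal F$. Its output need not lie in $\mathcal F$.

**Theorem 8.** *Let $K$ be even, $\varepsilon\le1$, $\delta\le\varepsilon^2/K$, $\gamma\le1/200$ and $W\ge(K/(\gamma\varepsilon))^C$. There is an architecture with at most $W$ weights for which learning $\mathcal F$ to accuracy $\gamma$*

1. *requires $\Omega\big(KW/(\gamma\varepsilon^2)\big)$ examples for every $(\varepsilon,\delta)$ gradient protocol;*
2. *is possible with $O\big(KW\log W/(\gamma\varepsilon^2)\big)$ examples using an $(\varepsilon,0)$ label randomizer;*
3. *is possible with $O\big(W\log W/(\gamma\varepsilon)\big)$ examples under central $(\varepsilon,0)$-LabelDP.*

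Thus the logarithmic dependence on $K$ that projection achieves for convex losses does not extend to neural networks under any denoiser.

The obstacle is not computational hardness. In the hard instances, each row of the embedding table hides a small feature selection problem. On these instances the exponential mechanism factorizes over rows and runs in polynomial time.

## 5 Bounds for Arbitrary Concept Classes

Let $\mathcal H$ be a finite class of $\pm1$-valued functions, and put $d=\log|\mathcal H|$. Features are i.i.d. from a known distribution $\mu$, and $y_i=h(x_i)$ for an unknown $h\in\mathcal H$. For a prior $\pi$ on $\mathcal H$, define
$$s(\pi)=\mathbb E_{h,h'\sim\pi}\,\mu(h\ne h'),\qquad \lambda(\pi)=\sup_{\|g\|_\infty\le1}\operatorname{Var}_{h\sim\pi}\big(\mathbb E_\mu[gh]\big).$$
The first quantity measures the remaining uncertainty about $h$. The second measures how much one statistical query reveals. Set
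$$\chi_\alpha=\sup\{1/\lambda(\pi):s(\pi)\ge\alpha\},$$
assuming that such a prior exists.

Let $N(\alpha,\rho)$ be the least $n$ for which some analyst achieves expected error at most $\alpha$ for every $h\in\mathcal H$. Here the batches are secret and independently sampled, with any parameters satisfying $\sigma\ge1$ and $Tq^2/\sigma^2\le\rho$.

**Theorem 9.** *For $\rho\le1$, put $\Lambda=\min\{1/\rho,\sqrt{\chi_\alpha/\rho}\}$. Then*
$$N(\alpha/4,\rho)\ge c\,\alpha^2\Lambda\qquad\text{and}\qquad N(4\alpha,\rho)\le C\alpha^{-2}d\,\Lambda .$$

For $\delta\le\varepsilon\le1$, Lemma 3 forces $\rho=O(\varepsilon^2)$. The upper bound uses $q=1$, so it is $2\rho$-zCDP and one may take $\rho=c\varepsilon^2/\log(1/\delta)$ (Bun & Steinke, 2016).

Up to factors of $d$ and $\log(1/\delta)$, denoising therefore improves on the $1/\varepsilon^2$ cost of RR exactly when $\varepsilon\ll\chi_\alpha^{-1/2}$. For $D\ge2$ orthogonal concepts and $\alpha\le1/4$, Bessel's inequality gives $\chi_\alpha\ge D$. So $D\approx1/\varepsilon^2$ candidate features already force the $1/\varepsilon^2$ scaling.

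## 6 Conclusions and Future Work

Releasing noisy gradient sums can forfeit the entire statistical advantage of a trusted curator, and no post-processing restores it. Our lower bounds are worst-case statements and do not conflict with the gains measured by Ghazi et al. (2024a). They do not cover methods that perform private selection, train teachers on raw labels, or obtain privacy by hiding intermediate iterates. General improvements over label randomization must use some such ingredient.

Two quantitative gaps remain. The exponent $C$ in the size requirement of Theorem 8 is large, and the two sides of Theorem 9 differ by a factor of $d$.

## A Related Work

Beimel et al. (2016) showed that VC dimension governs label-private classification, using the exponential mechanism. For convex Lipschitz losses, Ghazi et al. (2021) gave dimension-free bounds that are polynomial in $K$. Ghazi et al. (2024b) obtained the nearly optimal central rate $\tilde O((\varepsilon n)^{-1/2})$, with polylogarithmic dependence on $K$. Chua et al. (2026) gave tight bounds in the local model. We are not aware of earlier lower bounds that separate DP-SGD with arbitrary feature-aware denoising from central LabelDP.

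Finding one relevant coordinate among many is a standard hard problem under information constraints (Shamir, 2014), local privacy (Ullman, 2018), and shuffle and pan privacy (Cheu & Ullman, 2021). Those lower bounds are polynomial in $D$. They cannot hold with public features, where RR already achieves $\log D$. Asi et al. (2026) study selection through restricted federated primitives. Leeman & Manurangsi (2025) show that Gaussian noise suffices for nearly optimal selection when the queries may be arbitrary low-sensitivity functions. The restriction to sums is therefore essential in our results.

Several ingredients of our proofs are known. Information bounds for private mechanisms on independent inputs appear in McGregor et al. (2010) and Duchi et al. (2013). Truncating a likelihood ratio over a random codebook is familiar from channel resolvability (Han & Verdú, 1993). The parameter $\chi_\alpha$ is a variant of the statistical dimension of Feldman (2017) and of the $\infty\to2$ norm used by Cheu & Ullman (2021). The new steps are the uniform comparison over likelihood functions in Theorem 5 and the treatment of arbitrarily long subsampled runs with public features.

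## B Proofs for Sections 2 and 3

### B.1 Proof of Lemma 3

Use one example and the scalar gradients $+1$ and $-1$ for two of its possible labels. Then
$$U=\sum_tu_t=\pm\mathrm{Bin}(T,q)+\mathcal N(0,T\sigma^2).$$
Its mean is $\pm Tq$ and its variance is at most $2T\sigma^2$. By Chebyshev's inequality, its sign is wrong with probability at most $2/\rho$. Privacy gives $1-2/\rho\le2e^\varepsilon/\rho+\delta$, so $\rho\le8e^\varepsilon$.

Let $Y=\mathrm{Bin}(T,q)/(\sigma\sqrt T)$. Then $\mathbb EY=\sqrt\rho$ and $\mathbb EY^2\le\rho+\sqrt\rho$. Write $\Phi$ for the normal distribution function. Under the two labels, the probabilities of $\{U>0\}$ differ by
$$\mathbb E[2\Phi(Y)-1]\ge\frac23\,\mathbb E\frac{Y}{1+Y}\ge\frac23\cdot\frac{(\mathbb EY)^2}{\mathbb E[Y+Y^2]}\ge\frac23\cdot\frac{\sqrt\rho}{2+\sqrt\rho}.$$
This difference is at most $e^\varepsilon-1+\delta$. Together with the first bound, this proves the second. ∎

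### B.2 Proof of Theorem 5

Write $\mathbb E_0$ for null expectation. For $a\in\mathcal A^n$, put
$$\psi(a)=\sum_yp^n(y\mid a)B_{A,\Pi}(y).$$
Then $\mathbb E_{a\sim\nu^n}\psi(a)=1$ almost surely. Define
$$\hat S=\frac1D\sum_j\min\{\psi(A_j),M\},\qquad S=\mathbb E_{a\sim\nu^n}\min\{\psi(a),M\}\le1.$$

**Step 1: truncation.** Given $\theta=j$, the pair $(A,\Pi)$ has density $\psi(A_j)$ with respect to its null law. In particular, $\mathbb E_0\psi(A_j)=1$. Hence
$$\Pr[\hat\theta=\theta]=\frac{\mathbb E_0\psi(A_{\hat\theta})}D\le\frac MD+\frac1D\sum_j\mathbb E_0(\psi(A_j)-M)_+\le\eta+1-\mathbb E_0\hat S.\tag{2}$$

**Step 2: replacing the columns by a fresh one.** We use the following theorem of Li et al. (2001). Consider a $[0,1]$-valued class of pseudo-dimension at most $V$ and an i.i.d. sample of size at least $C\eta^{-2}M(V\log M+\log(1/\eta))$. With probability at least $1-\eta$, every empirical mean $\hat r$ and corresponding true mean $r$ satisfy $|\hat r-r|\le\eta(\hat r+r+1/M)$.

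For $B'\in\mathcal B$, define $\psi',\hat S',S'$ as above. Truncation does not increase pseudo-dimension, so the theorem applies to the functions $\min\{\psi',M\}/M$ and the sample $A_1,\dots,A_D$. With probability at least $1-\eta$,
$$\hat S'\ge(1-2\eta)S'-\eta\qquad\text{for all }B'\in\mathcal B.$$
If some $B'$ also approximates $B_{A,\Pi}$ as in Definition 4, then
$$\hat S\ge e^{-2\eta}(1-2\eta)S-\eta\ge S-5\eta.$$
The two exceptional events have total probability at most $2\eta$. Therefore
$$\mathbb E_0\hat S\ge\mathbb E_0S-7\eta.\tag{3}$$

**Step 3: information about a fresh column.** The function $\varphi(u)=u\log u-u+1$ is nonnegative and convex, and $\varphi'(M)=\log M$. Thus $(u-M)_+\le\varphi(u)/\log M$, which gives
$$1-\mathbb E_0S\le\frac{\mathbb E_0\mathbb E_a[\psi(a)\log\psi(a)]}{\log M}.\tag{4}$$

Fix $A$. Draw a fresh $a\sim\nu^n$, draw $y\sim p^n(\cdot\mid a)$, and run the mechanism on $(A,y)$. The transcript has its null law, and $\psi(a)$ is the density of $(a,\Pi)$ with respect to the product of its marginals. So the numerator in (4) is the average of $I(a;\Pi)$ over $A$.

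The pairs $(a_i,y_i)$ are independent, and $\Pi$ depends on $a$ only through $y$. Hence
$$I(a;\Pi)=\sum_iI(a_i;\Pi\mid a_{<i})\le\sum_iI(a_i;\Pi,a_{<i},y_{-i})=\sum_iI(a_i;\Pi\mid y_{-i}).$$
For fixed $y_{-i}$, the map $y_i\mapsto\Pi$ is an $(\varepsilon,\delta)$ label randomizer. Each term is therefore at most $\mathrm{Cap}$. Combining this with (2)–(4) proves the theorem. ∎

### B.3 Proof of Lemma 6

A class of functions that are polynomials of degree at most $\Delta$ in $P$ real parameters has pseudo-dimension $O(P\log(2\Delta))$ (Goldberg & Jerrum, 1995). Averaging over $y$ preserves this form. So the same bound holds for the dimension of any family in which each value $B(y)$ is such a polynomial.

Say that a function on $[K]^n$ has *order $r$* if it is a sum of functions each depending on at most $r$ labels. Let $\mathcal E_r$ consist of the exponentials of such functions. Its members are monomials $\prod_{|J|\le r}w_{J,y_J}$ in positive parameters. Thus $\mathcal E_r$ is closed under positive scaling and has dimension $(nK)^{O(r)}$.

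Put $v_{t,i,\kappa}=g_{t,i,\kappa}/\sigma$, $Z_t=u_t/\sigma$, and
$$X_{t,I}(y)=\sum_{i\in I}\langle v_{t,i,y_i},Z_t\rangle-\frac12\Big\|\sum_{i\in I}v_{t,i,y_i}\Big\|^2.$$
This function has order $2$. The transcript determines all the vectors in it. Given the batches, the transcript has density $\prod_te^{X_{t,I_t}(y)}$ relative to a run in which the curator returns pure noise. For public batches, the likelihood function therefore lies in $\mathcal E_2$.

For secret batches, it is proportional to $\mathbb E_{I_1,\dots,I_T}\prod_te^{X_{t,I_t}(y)}$. This is a fixed polynomial of degree $O(Tn^2)$ in the $O(Tn^2K^2)$ quantities
$$e^{\langle v_{t,i,\kappa},Z_t\rangle},\qquad e^{-\langle v_{t,i,\kappa},v_{t,j,\kappa'}\rangle/2}.$$
One further parameter accounts for normalization. This proves (b).

It remains to prove (a) for secret batches. Put $R=T^{1/20}$. By (b) and Lemma 3, we may assume
$$R\ge C_1nK(1+\rho)/\eta$$
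for a large constant $C_1$. Then $q/\sigma=\sqrt{\rho/T}\le R^{-9}$, so $\sigma\ge R^4$ or $q\le R^{-5}$. Since the batches are independent, the likelihood is proportional to $\prod_tL_t(y)$, where $L_t(y)=\mathbb E_Ie^{X_{t,I}(y)}$.

Let $\zeta_t$ be the standard Gaussian part of $Z_t$. With probability at least $1-2R^{21}e^{-(\log R)^2/2}\ge1-\eta/2$, all the products $|\langle g_{t,i,\kappa},\zeta_t\rangle|$ are at most $\log R$. On this event,
$$|\langle v_{t,i,\kappa},Z_t\rangle|\le\frac{\log R}\sigma+\frac{|I_t|}{\sigma^2}\qquad\text{for all }t,i,\kappa.\tag{5}$$

For every $t$ and $y$, we construct an entire function $F(z)$ with three properties:

1. $F(0)=1$ and $F(1)=L_t(y)$.
2. $|F(z)-1|\le1/2$ for $|z|\le R$.
3. The coefficient of $z^k$ has order $2k$ as a function of $y$.

**Case $\sigma\ge R^4$.** By (5),
$$|X_{t,I}(y)|\le\frac{n\log R}{\sigma}+\frac{2n^2}{\sigma^2}\le R^{-2}.$$
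So $F(z)=\mathbb E_Ie^{zX_{t,I}(y)}$ has all three properties.

**Case $q\le R^{-5}$.** Except with probability $T(nq)^6\le R^{-4}\le\eta/2$, every actual batch has at most five examples. Then (5) gives $e^{X_{t,I}(y)}\le(e^5R)^{|I|}$ for all $I$ and $y$. Take
$$F(z)=\sum_{I\subseteq[n]}(zq)^{|I|}(1-zq)^{n-|I|}e^{X_{t,I}(y)}.$$
For $|z|\le R$,
$$|F(z)-1|\le\big(1+Rq(1+e^5R)\big)^n-1\le1/2.$$
The coefficient of $z^k$ involves only sets with $|I|\le k$, so it has order $k$.

In either case, $\log F$ is analytic and bounded by $1$ on $|z|\le R$. By Cauchy's estimate, its $k$th coefficient is at most $R^{-k}$ in absolute value. That coefficient is a combination of products of coefficients of $F$ whose indices sum to $k$, so it has order $2k$.

Truncating after $k=21$ approximates $\log L_t$ uniformly within $2R^{-22}$ by a function of order $42$. Summing over the $T=R^{20}$ steps gives an error of at most $2R^{-2}\le\eta$. So with probability at least $1-\eta$, the likelihood function is within a factor $e^{\pm\eta}$ of a member of $\mathcal E_{42}$. ∎

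### B.4 Proof of Theorem 7

For part 1 we may assume $n\le\log D/\mathrm{Cap}$. For fixed $\eta$, Lemma 6 gives $V=D^{o(1)}$. Apply Theorem 5 with $M=D^{1-\eta}$, let $D\to\infty$, and then let $\eta\to0$.

For part 2, choose a randomizer with finite output and $I(a;z)>\mathrm{Cap}/(1+\gamma)$. The columns of $A$ form an i.i.d. random codebook for the channel $a\mapsto z$. Its rate $(\log D)/n$ is bounded away from $I(a;z)$ from below, so Shannon's random coding theorem gives vanishing error. ∎

## C Proofs for Section 4

We write $\mathrm{hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\mathrm{TV}\le\mathrm{hel}$.

**Lemma 10.** *Let $\nu$ be uniform on $\{a\in\{\pm1\}^K:\sum_\kappa a_\kappa=0\}$, and let $p(\kappa\mid a)=(1+\alpha a_\kappa)/K$. If $\varepsilon\le1$ and $\delta\le\varepsilon^2/K$, then $\mathrm{Cap}\le20\alpha^2\varepsilon^2/K$.*

*Proof.* Let $Q_\kappa$ be the output law of a randomizer on input $\kappa$. Let $\bar Q$ be the average of these laws, and put $r_\kappa=dQ_\kappa/d\bar Q\in[0,K]$.

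Privacy gives $\mathbb E_{\bar Q}(r_\kappa-e^\varepsilon)_+\le\delta$ and $\mathbb E_{\bar Q}(e^{-\varepsilon}-r_\kappa)_+\le\delta$. Consequently,
$$\mathbb E_{\bar Q}(r_\kappa-1)^2\le2(e^\varepsilon-1)^2+4K\delta\le10\varepsilon^2.$$
Also $\sum_\kappa(r_\kappa-1)=0$, and $\mathbb E[a_\kappa a_{\kappa'}]=-1/(K-1)$ for $\kappa\ne\kappa'$. Bounding KL divergence by chi-squared divergence gives
$$I(a;z)\le\frac{\alpha^2}{K^2}\,\mathbb E_a\mathbb E_{\bar Q}\Big(\sum_\kappa a_\kappa(r_\kappa-1)\Big)^2=\frac{\alpha^2}{K(K-1)}\sum_\kappa\mathbb E_{\bar Q}(r_\kappa-1)^2\le\frac{20\alpha^2\varepsilon^2}K.\qquad∎$$

The next lemma is standard (see Zhang, 2006).

**Lemma 11.** *Let $z_1,\dots,z_n$ be i.i.d. from a density $f$ in a finite family $\mathcal P$. Every estimator $\hat f\in\mathcal P$ satisfies*
$$n\,\mathbb E\,\mathrm{hel}^2(\hat f,f)\le2\log|\mathcal P|+\mathbb E\sum_i\log\frac{f(z_i)}{\hat f(z_i)}.$$

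*Proof.* For each fixed $f'$, the variable $e^{n\,\mathrm{hel}^2(f',f)/2}\prod_i\sqrt{f'(z_i)/f(z_i)}$ has mean at most $1$. Its value at $f'=\hat f$ therefore has mean at most $|\mathcal P|$. Apply Jensen's inequality to the logarithm. ∎

### C.1 Lower Bound in Theorem 8

**Construction.** Let $\beta\le1$ be the smallest power of two for which $\alpha:=\tanh(\beta/2)$ satisfies $\alpha^2>32\gamma$. Then $\alpha^2\le128\gamma$. Let $D=2^r$ be the smallest power of two exceeding $(K/(\gamma\varepsilon))^{C_2}$, for a large constant $C_2$. Identify $[D]$ with $\{\pm1\}^r$.

The embedding table has $k=\lfloor W/(2r)\rfloor$ rows of width $r$. There are $DK$ numerical inputs and $DK$ hidden units. The two layers use at most $W/2$ weights once the exponent in the theorem is large enough.

An input consists of a uniform category $j\in[k]$ and $D$ independent vectors $a_\ell\sim\nu$, with $\nu$ as in Lemma 10. Row $j$ of the table is $\theta_j\in\{\pm1\}^r$. The logit of class $\kappa$ is
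$$\beta\sum_{\ell\in\{\pm1\}^r}\mathrm{ReLU}\big(a_{\ell,\kappa}+\langle\theta_j,\ell\rangle-r\big)=\beta\,\mathbf 1\{a_{\theta_j,\kappa}=1\}.$$
This network belongs to $\mathcal F$, and its class probabilities are $(1+\alpha a_{\theta_j,\kappa})/K$. Draw the $\theta_j$ independently and uniformly.

**One category.** Put
$$m_0=\frac{K\log D}{160\alpha^2\varepsilon^2},$$
and suppose that $n\le km_0/2$. Fix $j$. By Markov's inequality, category $j$ has at most $m_0$ examples with probability at least $1/2$. Condition on such an assignment of categories, on the other rows of the table, and on all features and labels outside category $j$.

What remains is a feature selection problem with at most $m_0$ examples, and the protocol induces a private, simple mechanism for it:

- With public batches, the full transcript is LabelDP, and its likelihood lies in $\mathcal E_2$ as a function of the remaining labels.
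- With secret batches, an analyst for category $j$ can sample the other examples' batch memberships and add their gradients itself. This is a gradient protocol with the same $(q,\sigma,T)$.

Take $\eta=1/32$. In both cases $V\le(2m_0K)^C$. For large $C_2$, Theorem 5 applies with $M=\sqrt D$. By Lemma 10, any estimator recovers $\theta_j$ with conditional probability at most
$$\frac{20m_0\alpha^2\varepsilon^2/K}{\frac12\log D}+\frac14=\frac12.$$

**From recovery to cross-entropy.** Measure the distance between two predictors on category $j$ by their total variation distance, averaged over the numerical inputs. Distinct values of $\theta_j$ are at distance $\alpha/2$. Decode the learner's output to the nearest value.

When decoding fails, the output is at distance at least $\alpha/4$ from the truth. By Pinsker's and Jensen's inequalities, its excess cross-entropy on that category is then at least $\alpha^2/8$. Decoding fails with probability at least $1/4$ for each $j$, so the expected excess cross-entropy is at least $\alpha^2/32>\gamma$.

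Learning therefore requires $n>km_0/2=\Omega(KW/(\gamma\varepsilon^2))$. ∎

### C.2 Upper Bounds in Theorem 8

We have $\log|\mathcal F|=O(W\log W)$, and all class probabilities lie in $[e^{-2}/K,e^2/K]$.

For part 2, we use a one-bit randomizer in the style of Bassily & Smith (2015). Draw a uniform $\xi\in\{\pm1\}^K$, and release $\xi$ together with binary RR applied to $\xi_y$. If $y$ has law $p$, the released bit has conditional mean $\tanh(\varepsilon/2)\langle\xi,p\rangle$.

The output laws for two label distributions $p,p'$ thus satisfy $\mathrm{hel}^2\ge c\varepsilon^2\|p-p'\|_2^2$. On the other hand, $\mathrm{KL}(p\|p')\le e^2K\|p-p'\|_2^2$ for the distributions arising from $\mathcal F$. By Lemma 11, maximum likelihood on the randomized examples has expected excess cross-entropy $O(K\log|\mathcal F|/(\varepsilon^2n))$.

For part 3, changing one label changes the log-likelihood by at most $2$. The exponential mechanism (McSherry & Talwar, 2007) therefore maximizes it within $O(\log|\mathcal F|/\varepsilon)$ in expectation. Since likelihood ratios are bounded, $\mathrm{KL}=O(\mathrm{hel}^2)$. Lemma 11 gives expected excess cross-entropy $O(\log|\mathcal F|/(\varepsilon n))$. ∎

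## D Proofs for Section 5

We use a form of the known chain rule for Hellinger distance.

**Lemma 12.** *Let $P_0,P$ be laws of a finite sequence whose conditional laws are mutually absolutely continuous. Let $H_t$ be the squared Hellinger distance between the conditional laws at step $t$, and put $H=\mathbb E_0\sum_tH_t$. Then $\mathrm{TV}(P_0,P)\le4\sqrt H$.*

*Proof.* Let $\ell_t$ be the square root of the conditional likelihood ratio. Under $P_0$, given the past, $\ell_t-1$ has mean $-H_t/2$ and second moment $H_t$. So some $\ell_t$ is below $1/2$ with probability at most $4H$.

Outside that event, $\log\ell_t\ge(\ell_t-1)-(\ell_t-1)^2$ for all $t$. Hence
$$\mathrm{TV}=\mathbb E_0\Big(1-\prod_t\ell_t^2\Big)_+\le4H+2\,\mathbb E_0\Big|\sum_t\big(\ell_t-1+\tfrac{H_t}2\big)\Big|+3H\le7H+2\sqrt H.$$
The last step uses the orthogonality of martingale differences. Since $\mathrm{TV}\le1$, the claim follows. ∎

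For a prior $\pi$ and fixed features, let $\Sigma$ be the covariance matrix of $(h(x_i))_{i\le n}$, and put $\Gamma_\pi=\max_{g\in\{\pm1\}^n}g^\top\Sigma g$. For $w$ in the unit ball of $L^2(\pi)$, let $f_w(x)=\operatorname{Cov}_\pi(w(h),h(x))$. By duality,
$$\sqrt{\Gamma_\pi}=\sup_w\sum_i|f_w(x_i)|,\qquad\sqrt{\lambda(\pi)}=\sup_w\mathbb E_\mu|f_w|.\tag{6}$$
We also use Grothendieck's inequality for positive semidefinite matrices. For any vectors $r_i$ in a Hilbert space, it gives
$$\sum_{i,j}\Sigma_{ij}\langle r_i,r_j\rangle\le2\,\Gamma_\pi\max_i\|r_i\|^2.\tag{7}$$

### D.1 Lower Bound in Theorem 9

Fix $\pi$ with $s(\pi)\ge\alpha$ and fix the features. Put $m_i=\mathbb E_\pi h(x_i)$. We compare the run on $y=(h(x_i))_i$ with a reference run $P_0$ that does not depend on $h$. At a given step and history, write $v_{i,\pm}=g_{i,\pm}/\sigma$ and $Z=u/\sigma$, and let $\zeta$ be the standard Gaussian part of $Z$.

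**Case $q\le1/2$.** In the reference run, each sampled example uses a fresh label with mean $m_i$. Interpolate between the two runs by giving that label mean $m_i+\tau(y_i-m_i)$, for $\tau\in[0,1]$.

Let $R_v=e^{\langle v,\zeta\rangle-\|v\|^2/2}$ and $r_i=R_{v_{i,+}}-R_{v_{i,-}}$. Then
$$\|r_i\|_{L^2}^2\le4(e^{1/\sigma^2}-1)\le8/\sigma^2.$$
Let $Z^{-i}$ be $Z$ without the contribution of example $i$. For bounded $\phi$, a Gaussian change of measure gives
$$\frac d{d\tau}\mathbb E\phi(Z)=\frac q2\sum_i(y_i-m_i)\,\mathbb E\big[\phi(Z^{-i}+v_{i,+})-\phi(Z^{-i}+v_{i,-})\big]=\mathbb E[\phi(Z)G],$$
where
$$G=\frac q2\sum_i(y_i-m_i)\frac{\mathbf 1\{i\notin I\}}{1-q}\,r_i.$$
The Fisher information in $\tau$ is therefore at most
$$\mathbb EG^2=\frac{q^2}4\Big(\Big\|\sum_i(y_i-m_i)r_i\Big\|_{L^2}^2+\frac q{1-q}\sum_i(y_i-m_i)^2\|r_i\|_{L^2}^2\Big).$$
Integrating the derivative of the square root of the density gives $H_t\le\mathbb EG^2/4$. Averaging over $h$ and applying (7), we obtain for every history
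$$\mathbb E_{h\sim\pi}H_t\le\frac{Cq^2}{\sigma^2}(\Gamma_\pi+n).\tag{8}$$

**Case $q>1/2$.** Add the batches to the transcript. In the reference run, a sampled example contributes $\frac{1+m_i}2g_{i,+}+\frac{1-m_i}2g_{i,-}$. Given the batch, the two laws of $Z$ are Gaussian with identity covariance, and their means differ by
$$\tfrac12\sum_{i\in I}(y_i-m_i)(v_{i,+}-v_{i,-}).$$
Their squared Hellinger distance is at most a quarter of the squared norm of this vector. So (7) again gives (8).

**Conclusion.** Under $P_0$ the history is independent of $h$. By Lemma 12 and (8), the total variation distance averaged over $h$ is at most $C\sqrt{\rho(\Gamma_\pi+n)}$.

Now average over the features. Symmetrization and contraction in (6), with independent uniform signs $\xi_i$, give
$$\mathbb E\sqrt{\Gamma_\pi}\le n\sqrt{\lambda(\pi)}+2\,\mathbb E\Big\|\sum_i\xi_i(h(x_i)-m_i)\Big\|_{L^2(\pi)}\le n\sqrt{\lambda(\pi)}+2\sqrt n.$$

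By the triangle inequality, an output independent of $h$ has expected error at least $s(\pi)/2\ge\alpha/2$. Achieving error $\alpha/4$ thus requires
$$\alpha/4\le C\sqrt\rho\,\big(n\sqrt{\lambda(\pi)}+\sqrt n\big).$$
Optimizing over $\pi$ proves the lower bound. ∎

### D.2 Upper Bound in Theorem 9

Write $\chi=\chi_\alpha$ and take $q=1$.

**Case $\chi\ge1/\rho$.** Use $T=1$, $\sigma^2=1/\rho$ and $g_{1,i,\kappa}=\kappa e_i$. This releases each label with independent Gaussian noise. The laws of one noisy example under $h$ and $h'$ satisfy $\mathrm{hel}^2=2(1-e^{-\rho/2})\,\mu(h\ne h')$. By Lemma 11, maximum likelihood has expected error at most $\alpha$ with $O(d/(\alpha\rho))$ examples.

**Case $\chi<1/\rho$.** Take $n=\lceil C\alpha^{-2}d\sqrt{\chi/\rho}\,\rceil$, $T=n^2$ and $\sigma^2=T/\rho$. Then $n\ge64d\chi/\alpha^2$ and $\sigma\ge n$.

For every prior, each $f_w$ lies in the convex hull of $\mathcal H\cup-\mathcal H$. Symmetrization, contraction and the maximal inequality for finite classes give
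$$\mathbb E\sup_{\pi,w}\Big(\mathbb E_\mu|f_w|-\frac1n\sum_i|f_w(x_i)|\Big)\le4\sqrt{d/n}.$$
By Markov's inequality and (6), with probability at least $1-\alpha$ the features satisfy
$$\Gamma_\pi\ge\frac{n^2}{4\chi}\qquad\text{for every }\pi\text{ with }s(\pi)\ge\alpha.\tag{9}$$

Fix a prior on the target, and let the analyst maintain the posterior $\pi$. While $s(\pi)\ge\alpha$, it chooses signs $g_i$ attaining $\Gamma_\pi$ and submits the scalars $g_{t,i,\kappa}=\kappa g_i$. Once $s(\pi)<\alpha$, it stops and outputs a draw from $\pi$. That output has conditional expected error below $\alpha$.

In an active step, the signal $b=\sum_ig_ih(x_i)$ satisfies $|b|\le\sigma$. Apply Pinsker's inequality to the event $\{u_t>0\}$. Under (9), the conditional information gained about $h$ is at least
$$2\operatorname{Var}_\pi\Phi(b/\sigma)\ge\frac{\Gamma_\pi}{9\sigma^2}\ge\frac{\rho n^2}{36\chi T}.$$
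The total information is at most $d$. So under (9), all $T$ steps are active with probability at most $36d\chi/(\rho n^2)\le\alpha$. The Bayes error is therefore at most $3\alpha$.

The parameters $(n,q,\sigma,T)$ do not depend on the prior, and the risk vectors of randomized analysts form a convex subset of $\mathbb R^{\mathcal H}$. By the minimax theorem, a single analyst has expected error at most $4\alpha$ for every $h\in\mathcal H$. ∎
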